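# Compare with Twice the Schedule: A Short Proof of Simultaneous Approximation for Concave Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In concave coverage, one chooses $T$ sets from a collection, with repetition allowed, and each element earns a concave reward in the number of chosen sets that contain it. Barrett, Gal, Gölz, Hong, and Procaccia showed that their greedy algorithm SimApprox achieves an $\Omega(1/\log T)$-approximation for all nondecreasing concave rewards with value $0$ at $0$, at the same time. We prove this theorem, for the same algorithm and with a better constant, by adding up two elementary inequalities. The proof uses no results on submodular maximization and no decomposition of the reward into simpler functions. With a different sequence of thresholds in the algorithm, the same argument yields the ratio $(1-o(1))\ln\ln T/\ln T$ as $T\to\infty$, which we show is asymptotically optimal for general coverage instances.

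## 1 Introduction

Can one schedule serve an objective that nobody has specified? This question arises in citizens' assemblies, whose members are seated in small discussion groups over $T$ sessions. Organizers want members to meet many others, and a repeated meeting is worth less than a first one. How much less is hard to say. Barrett et al. [2] therefore let an arbitrary concave *saturation function* $f$ value the meetings of each pair, and they ask for a schedule that does well for every $f$.

Their main theorem [2, Theorem 5.3] concerns the general $f$-MaxCoverage problem. It states that the polynomial-time algorithm SimApprox approximates the objectives of all saturation functions within

$$\alpha=\frac{1-1/e}{2}\left(\frac{1}{1+\log_2T}-\frac1T\right).$$

Their proof has three stages. It first treats the functions $\min\{x,2^p\}$, by applying the greedy guarantee of Nemhauser, Wolsey, and Fisher [9] to a contracted objective and comparing optima for different numbers of sets. It then transfers the guarantee to all functions $\min\{x,r\}$. Finally, it writes $f$ as a nonnegative combination of these functions.

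**Our approach and results.** We work with an arbitrary $f$ from the start, so that none of these stages is needed. The idea is to compare a competing solution with *two copies* of the algorithm's output. The two copies have at most twice the output's value. Wherever the competitor covers an element more often than they do, that element stayed below one of the algorithm's thresholds throughout the run, and the steps using this threshold pay for the excess.

This argument (Section 3) proves the theorem for every $T\ge2$, with the factor $1-1/e$ removed from $\alpha$. It also shows that the ratio between consecutive thresholds enters the loss additively. In Section 4, we use this to close the gap between the $\Omega(1/\log T)$ guarantee and the $O(\log\log T/\log T)$ impossibility of Barrett et al. For general coverage instances, the best simultaneous ratio is $(1+o(1))\ln\ln T/\ln T$.

**Related work.** The closest work is that of Barrett et al. [2]. The algorithm and the theorem that we reprove are theirs, and our hard instance adapts their block construction. We know of no other proof of their theorem. A follow-up paper on table allocation [3] develops and evaluates a heuristic. For one fixed saturation function, $f$-MaxCoverage is studied by Barman, Fawzi, and Fermé [1] and by Fahrbach, Liaee, and Zadimoghaddam [4].

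Two of our ingredients are standard in the analysis of greedy algorithms. One is averaging over the sets of a competing solution [8, 9]. The other is bounding the gain of each step by marginals at the final solution, as Fisher, Nemhauser, and Wolsey [5] do under matroid constraints. Logarithmic guarantees for all concave objectives at once appear in other settings in the work of Goel and Estrin [6] and of Goel and Meyerson [7]. Our contribution is the elementwise comparison with the doubled output, together with its consequences.

## 2 Model

**The $f$-MaxCoverage problem.** An instance has a finite ground set $G$, a nonempty collection $\mathcal Z$ of subsets of $G$, and an integer $T\ge2$. A *solution* is a multiset of $T$ members of $\mathcal Z$. A *saturation function* is a function $f:\mathbb N\to\mathbb R_{\ge0}$ with $f(0)=0$ whose increments

$$d(r):=f(r)-f(r-1),\qquad r\ge1,$$

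are nonnegative and nonincreasing. For all integers $b\ge1$ and $x\ge0$, we then have $f(bx)\le b f(x)$, since the first $bx$ increments split into $b$ runs that each sum to at most $f(x)$.

The value of a multiset $Z$ over $\mathcal Z$ is

$$\hat f(Z):=\sum_{g\in G}f(\text{number of sets of $Z$ containing $g$}).$$

A solution $Z$ is a *simultaneous $\gamma$-approximation* if $\hat f(Z)\ge\gamma\,\hat f(Y)$ for every saturation function $f$ and every solution $Y$. As in [2], $\mathcal Z$ is listed explicitly, and polynomial time means polynomial in $|G|$, $|\mathcal Z|$, and $T$.

**Table allocation.** In this special case, $G$ consists of the pairs of assembly members, and each admissible seating contributes the set of pairs that share a table. Our approximation guarantees apply to it unchanged. Our running-time bounds do not, because $\mathcal Z$ is given implicitly.

## 3 Analyzing All Saturation Functions at Once

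Let $f^r(x):=\min\{x,r\}$. The algorithm of Barrett et al. is the following.

> **Algorithm 1: SimApprox**
>
> 1. $Z\leftarrow\emptyset$
> 2. **for** $t=0,1,\dots,T-1$ **do**
> 3. &emsp; $p\leftarrow\lfloor (t/T)(1+\log_2T)\rfloor$
> 4. &emsp; add to $Z$ a set $S\in\mathcal Z$ that maximizes $\hat f^{2^p}(Z+\{S\})$
> 5. **return** $Z$

We call $r=2^p$ the *threshold* of the step. By the definition of $f^r$, a step with threshold $r$ picks a set with the most elements that are so far covered fewer than $r$ times.

**Theorem 3.1.** *Let $T\ge2$ and $m:=\lfloor T/(1+\log_2T)\rfloor$. With any tie-breaking, SimApprox returns in polynomial time a simultaneous $\gamma$-approximation, where*

$$\gamma=\frac{1}{2+T/m}\ \ge\ \frac12\left(\frac1{1+\log_2T}-\frac1T\right)\ \ge\ \alpha\qquad\text{and}\qquad\gamma\in\Omega(1/\log T).$$

*Proof.* Let $L:=1+\log_2T$. Since $2\le L\le T$, we have $1\le m\le T/2$. Let $R$ be the set of powers of two in $[1,T]$. A threshold $2^p\in R$ is used whenever $t\in[pT/L,(p+1)T/L)$. This interval has length $T/L$ and lies in $[0,T)$, so every $r\in R$ is used in at least $m$ steps.

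Fix a saturation function $f$ and a solution $Y$. Let $x_g$ and $y_g$ be the numbers of times that $g$ is covered by the final output $Z$ and by $Y$, respectively, and put

$$D_g:=\sum_{r\in R:\ r>x_g}d(r).$$

**What the algorithm gains.** Consider a step with threshold $r$. The $T$ sets of $Y$ cover the elements with $x_g<r$ a total of $\sum_{g:\,x_g<r}y_g$ times, so one of these sets contains at least $\frac1T\sum_{g:\,x_g<r}y_g$ such elements. All of them are currently covered fewer than $r$ times. The chosen set therefore has at least this many elements that are currently covered fewer than $r$ times, and each of those raises $\hat f$ by at least $d(r)$. Since no step lowers $\hat f$, summing over $m$ steps for each $r\in R$ gives

$$\hat f(Z)\ \ge\ \frac mT\sum_{r\in R}d(r)\sum_{g:\,x_g<r}y_g\ =\ \frac mT\sum_{g\in G}y_gD_g.\tag{1}$$

**What the competitor gains.** We claim that every $g$ satisfies

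$$f(y_g)\ \le\ f(2x_g)+y_gD_g.\tag{2}$$

If $y_g\le2x_g$, this follows from monotonicity. Otherwise, let $r$ be the least power of two greater than $x_g$. Then $r\le2x_g+1\le y_g\le T$, so $r\in R$, and

$$f(y_g)-f(2x_g)=\sum_{j=2x_g+1}^{y_g}d(j)\ \le\ y_g\,d(r)\ \le\ y_gD_g.$$

**Adding up.** Sum (2) over $g$, and use $f(2x_g)\le2f(x_g)$ and (1). This yields

$$\hat f(Y)\ \le\ 2\hat f(Z)+\frac Tm\,\hat f(Z),$$

which is the claimed approximation.

As for the constants, $2m\le T$ and $m\ge T/L-1$ give $\gamma=\frac{m}{T+2m}\ge\frac m{2T}\ge\frac12\left(\frac1L-\frac1T\right)$. Moreover, $m\ge T/(2L)$ gives $\gamma\ge1/(2+2L)$. Finally, each of the $T$ steps scans $\mathcal Z$ once, so the running time is polynomial.[^1] ∎

[^1]: Line 3 can be evaluated exactly: $p$ is the largest integer with $2^{pT}\le(2T)^t$.

For an assembly with $T=16$ sessions, the guarantee is $\gamma=3/22\approx0.136$, compared with $\alpha\approx0.043$. As $T$ grows, $\gamma/\alpha$ tends to $2/(1-1/e)\approx3.16$.

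## 4 How Far Apart Should the Thresholds Be?

The proof of Theorem 3.1 never uses the order of the thresholds, and nothing in it is special to base two. A larger base raises the first term of the loss $2+T/m$, but it lowers the second, because fewer thresholds share the $T$ steps. Balancing the two terms improves the order of the guarantee.

**Theorem 4.1.** *Let $b\ge2$ and $T\ge2$ be integers, and put $K:=1+\lfloor\log_bT\rfloor$ and $m:=\lfloor T/K\rfloor$. If step $t$ of Algorithm 1 uses the threshold $b^{\,t\bmod K}$ instead of $2^p$, the output is a simultaneous $1/(b+T/m)$-approximation. For $b=\lceil\ln T/(\ln\ln T)^2\rceil$ and $T\to\infty$, this ratio is $(1-o(1))\ln\ln T/\ln T$.*

*Proof.* Let $R:=\{1,b,\dots,b^{K-1}\}$ be the set of powers of $b$ in $[1,T]$, and define $x_g$, $y_g$, and $D_g$ as before. Each $r\in R$ is used in at least $m\ge1$ steps, so the derivation of (1) applies word for word.

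If $y_g>bx_g$, the least power $r$ of $b$ greater than $x_g$ satisfies $r\le bx_g+1\le y_g\le T$. Hence $f(y_g)-f(bx_g)\le y_gd(r)\le y_gD_g$. It follows that $f(y_g)\le bf(x_g)+y_gD_g$ for every $g$, and summing gives $\hat f(Y)\le(b+T/m)\hat f(Z)$.

For the stated choice of $b$, we have $\ln b\sim\ln\ln T$. Thus $T/m\sim K\sim\ln T/\ln\ln T$, while $b=o(K)$. ∎

No algorithm does better asymptotically, whatever its running time.

**Theorem 4.2.** *For every sufficiently large $T$, there is a coverage instance in which no solution has a simultaneous approximation ratio above $(1+o(1))\ln\ln T/\ln T$, where $o(1)$ refers to $T\to\infty$.*

Barrett et al. [2, Theorem 5.4] proved an impossibility of this order, even for sets of equal size. Our instance, given in Appendix A, uses sets of different sizes and determines the leading constant. Like theirs, it consists of blocks that each suit one threshold, so that a solution must neglect some block.

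## 5 Discussion

The proof asks little of the algorithm. Because ties may be broken arbitrarily, Theorem 3.1 also covers the variant SimApprox+ of [2] when its steps are solved exactly. If each step attains only a fraction $\beta\in(0,1]$ of the best marginal increase, as may happen when a solver is stopped early, the right-hand side of (1) is multiplied by $\beta$. The guarantee then becomes $1/(2+T/(\beta m))$.

Theorem 4.2 concerns general coverage instances. Barrett et al. conjecture that their impossibility extends to table allocation, and our results do not settle this question.

## References

[1] Barman, S.; Fawzi, O.; and Fermé, P. 2021. Tight Approximation Guarantees for Concave Coverage Problems. In *Proceedings of STACS*, 9:1–9:17.

[2] Barrett, J.; Gal, K.; Gölz, P.; Hong, R. M.; and Procaccia, A. D. 2023. Now We're Talking: Better Deliberation Groups through Submodular Optimization. In *Proceedings of the 37th AAAI Conference on Artificial Intelligence*, 5490–5498. Theorem numbers refer to the full version.

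[3] Barrett, J.; Verpoort, P. C.; and Gal, K. 2024. A New Heuristic Algorithm for Balanced Deliberation Groups. arXiv:2410.21451.

[4] Fahrbach, M.; Liaee, M.; and Zadimoghaddam, M. 2026. Accelerated Relax-and-Round for Concave Coverage Problems. arXiv:2605.06900.

[5] Fisher, M. L.; Nemhauser, G. L.; and Wolsey, L. A. 1978. An Analysis of Approximations for Maximizing Submodular Set Functions – II. *Mathematical Programming Study*, 8: 73–87.

[6] Goel, A.; and Estrin, D. 2005. Simultaneous Optimization for Concave Costs: Single Sink Aggregation or Single Source Buy-at-Bulk. *Algorithmica*, 43: 5–15.

[7] Goel, A.; and Meyerson, A. 2006. Simultaneous Optimization via Approximate Majorization for Concave Profits or Convex Costs. *Algorithmica*, 44: 301–323.

[8] Hochbaum, D. S.; and Pathria, A. 1998. Analysis of the Greedy Approach in Problems of Maximum $k$-Coverage. *Naval Research Logistics*, 45(6): 615–627.

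[9] Nemhauser, G. L.; Wolsey, L. A.; and Fisher, M. L. 1978. An Analysis of Approximations for Maximizing Submodular Set Functions – I. *Mathematical Programming*, 14(1): 265–294.

## Appendix

## A Proof of Theorem 4.2

**The instance.** Let $B:=\lceil\ln T\rceil$, $\rho:=\lceil\sqrt{\ln\ln T}\,\rceil$, and $K:=1+\lfloor\log_BT\rfloor$. Take $T$ large enough that $2\le\rho<B$.

For $i=0,\dots,K-1$, put $a_i:=\rho^iB^K$ and create a block $G_i$ of $Ta_i/B^i$ elements. This number is an integer, and it is at least $a_i$ because $B^i\le T$. The ground set is the disjoint union of the blocks. The collection $\mathcal Z$ contains, for each $i$, all subsets of $G_i$ of size $a_i$.

**The optimum for each threshold.** Arrange $G_i$ in a cycle, and choose $T$ arcs of $a_i$ elements, each starting just after the previous one ends. The arcs go around the cycle exactly $B^i$ times. Hence the optimum of $\hat f^{B^i}$ is at least $Ta_i$.

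**An arbitrary solution.** Suppose that a solution $Z$ takes $\lambda_jT$ sets from block $G_j$, where $\sum_j\lambda_j=1$. A block $j\le i$ contributes at most $\lambda_jTa_j$ to $\hat f^{B^i}(Z)$. A block $j>i$ contributes at most $B^i|G_j|=Ta_jB^{i-j}$. The ratio that $Z$ achieves for $\hat f^{B^i}$ is therefore at most

$$\frac{\hat f^{B^i}(Z)}{Ta_i}\ \le\ \sum_{j\le i}\lambda_j\rho^{j-i}+\sum_{j>i}\left(\frac\rho B\right)^{j-i}.$$

Averaging over the $K$ values of $i$ and summing the geometric series, we find an $i$ for which this ratio is at most

$$\frac1K\cdot\frac{\rho}{\rho-1}+\frac{\rho}{B-\rho}.$$

As $T\to\infty$, we have $\rho\to\infty$ and $K\sim\ln T/\ln\ln T$. The second term is asymptotic to $\sqrt{\ln\ln T}/\ln T$, which is $o(1/K)$. The bound is thus $(1+o(1))\ln\ln T/\ln T$. ∎
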